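\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof}\/:\ }{\hfill$\square$\par\medskip}
\newcommand{\Z}{\mathbf Z}
\newcommand{\R}{\mathbf R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\tF}{\widetilde F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Surface-order large deviations and exact compression exponents for a low-temperature source of interacting qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
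\maketitle

\begin{abstract}
Consider a translation-invariant, finite-range quantum spin system which is a small perturbation of a classical system with finitely many periodic ground states and the Peierls condition. Datta and Suhov proved a law of large numbers for the eigenvalues of its low-temperature Gibbs state. We prove a full large deviation principle, at speed $L^{d-1}$, in cubes of side $L$ in any dimension $d\ge2$, with any classical ground state as boundary condition. The rate function is given by a variational problem of Wulff type, whose surface tensions we construct. No symmetry and no sign condition on the perturbation are assumed. When phases of different entropy coexist, the result gives the exact error and strong converse exponents of data compression at all rates strictly between their entropies.
\end{abstract}

\section{Introduction}

This paper is about the accuracy with which a source of interacting qubits can be compressed. The source is the Gibbs state of a quantum spin system at low temperature [see Section \ref{setup}]. We determine how fast the weight of its atypical eigenvectors vanishes, in particular when several phases coexist.

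The theorems of Shannon \cite{Sh} and Schumacher \cite{Sc} identify the entropy as the compression limit of a memoryless source. Datta and Suhov \cite{DS} extended this to the systems of quantum Pirogov--Sinai theory \cite{BKU,DFF}. Draw an eigenvector of the Gibbs state in a volume $\Lambda$ with probability equal to its eigenvalue $K$. Their main theorem says that $-|\Lambda|^{-1}\log_2K$ tends in probability to the von Neumann entropy rate. It gives no rate of convergence.

Later work includes a Shannon--McMillan theorem for all ergodic quantum lattice states \cite{BKSS}, second-order asymptotics at high temperature \cite{DPR}, and a Berry--Esseen bound under exponential clustering \cite{CBGAS}. Large deviations at the speed $|\Lambda|$ were studied at high temperature and in one dimension \cite{NR,LR,Og}. At that speed, however, the rate function of $-|\Lambda|^{-1}\log_2K$ vanishes on the whole interval between the entropies of coexisting phases. At coexistence, clustering has been used to obtain stretched exponential bounds for order parameters \cite{ARS}; this does not identify an exponent.

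For classical systems the right answer is the surface-order theory of phase separation. It was developed for the Ising model in \cite{DKS,Bo,CP}; see the review \cite{BIV}. The work closest to ours is that of Bodineau and Presutti \cite{BP}, who treated a classical model of Pirogov--Sinai type without spin-flip symmetry. These arguments use a probability measure on configurations. A general quantum perturbation gives complex path weights, and $K$ is not a function of the spins.

We prove the surface-order large deviation principle for the quantum systems of \cite{DS} in dimension $d\ge2$. The allowed size of the perturbation does not depend on the temperature. Three steps take the place of positivity. The first is a Peierls estimate, valid in a region free of large droplets whatever surrounds that region. The second uses it to show that such a region can be cut at a cost which is known up to exponentially small errors. The third splits the Hamiltonian according to the positions of the phases, with an error smaller than surface order in operator norm.

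Several ingredients are borrowed. Covering an interface by cubes and selecting good sections is the $L^1$ method of \cite{Bo,CP,BIV}, and the removal of wall contributions from the surface tension follows the idea of \cite{BP}. Ensembles of small contours go back to \cite{Za}, and space-time contours are used in \cite{BKU,DFF}. We apply H\"older's inequality in imaginary time in the spirit of \cite{FL}, exchange clusters between two copies as in \cite{vdB}, and use a discrete form of the IMS localisation formula \cite{CFKS}.

Section \ref{setup} describes the systems. Section \ref{results} states the main theorem and derives the compression exponents. Section \ref{proofs} contains the proof.

\section{Quantum spin systems}\label{setup}

Let $d\ge2$. Distances in $\Z^d$ are taken in the maximum norm, and sites at distance $1$ are adjacent. Write $B(x,w)$ for the closed ball and $U(x)=B(x,1)$. For $A\subset\Z^d$ put
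$$A^+=\bigcup_{x\in A}U(x),\qquad A^-=\{x:U(x)\subset A\},\qquad \partial A=A^+\setminus A^-.$$
Each site carries the space $\mathbf C^\Sigma$, with $\Sigma$ finite, and configurations $\omega$ label the product basis. We assume the following.

\smallskip\noindent
{\em (i)} The interaction is a translation-invariant family of operators $\Theta_x=\Phi_x+Q_x$, where $\Phi_x$ and $Q_x$ are self-adjoint and act on $U(x)$.

\smallskip\noindent
{\em (ii)} The $\Phi_x$ are diagonal, and there is a non-empty set $\cG\subset\Sigma$ of {\em ground states} with the following properties. Call $x$ {\em correct}, with {\em label} $q\in\cG$, if $\omega=q$ on $U(x)$. Then $\Phi_x(\omega)=0$ at correct sites. Moreover, for some $J>0$,
$$\sum_x\Phi_x(\omega)\ge J\cdot\#\{\hbox{incorrect sites of }\omega\}$$
whenever $\omega$ equals a ground state off a finite set (the Peierls condition).

\smallskip\noindent
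{\em (iii)} $\|Q_x\|\le\lambda$.

\smallskip
A system of qubits as in \cite{DS} takes this form when the sites are grouped into boxes whose side exceeds the range and is a multiple of all periods. Our volumes consist of whole boxes: $\Lambda=\{1,\dots,L\}^d$.

Fix $\sigma\in\cG$. Let $H^\sigma_\Lambda$ be the compression of $\sum_{x\in\Lambda^+}\Theta_x$ to the configurations equal to $\sigma$ off $\Lambda$. The source is
$$\rho^{\sigma,\Lambda}=e^{-\beta H_\Lambda^\sigma}/\tr e^{-\beta H_\Lambda^\sigma}.$$
Let $\kappa_j$ be its eigenvalues. Under the distribution $\cP_L$ the index $j$ has probability $\kappa_j$, and we study the random variable
$$\xi_L=-|\Lambda|^{-1}\log_2\kappa_j .$$

Other logarithms, including that in the entropy $S$, are natural. The free energy $f(b)$ at inverse temperature $b$ satisfies, locally uniformly in $b$,
\begin{equation}\label{free}
\log\tr e^{-bH^\sigma_\Lambda}=-bf(b)L^d+O(L^{d-1}).
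\end{equation}
Put $f=f(\beta)$. An {\em equilibrium state} is a translation-invariant state whose free energy per site is $f$ \cite{BR}. Call $q\in\cG$ {\em stable} if some equilibrium state $\nu$ has $\nu(\omega_0\ne q)\le\eps_1$. Here $\eps_1>0$ is a small constant, fixed in Section \ref{peierls}. For small $\lambda$ and large $\beta$, the stable phases of \cite{BKU,DFF} have this property. Let $\cS$ be the set of stable ground states.

\begin{proposition}\label{prop}
There are $\eps_1,\lambda,\beta_0>0$, depending only on $d$, $\Sigma$ and $\Phi$, such that for $\beta\ge\beta_0$ the set $\cS$ is non-empty and, for $q\in\cS$, the limit
$$e_q=\lim_{w\to\infty}\tr\big(\rho^{q,B(0,w)}\Theta_0\big)$$
exists.
\end{proposition}

Statements of this kind are part of \cite{BKU,DFF}; a proof in our terms is included in Section \ref{proofs}. The entropy rate of the phase $q$, in bits, is
$$h_q=\beta(e_q-f)\log_2e .$$
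Let $h_{\min}$ and $h_{\max}$ be its extreme values over $\cS$.

\medskip\noindent
{\em Remark}\/: The case $h_{\min}<h_{\max}$ does occur. Take two qubits per site, with basis labels $s_x=\pm1$ and $n_x=0,1$. Let the classical energy be $-\sum s_xs_y+\sum(2+s_x)n_x$, the first sum being over nearest neighbours. Add a small transverse field on the second qubit and a longitudinal field on the first. Tracing out the second qubits gives an Ising model, whose effective field vanishes for a suitable small longitudinal field. Both phases are then stable. Their entropies differ, because the level spacing of the second qubit depends on $s_x$.

\medskip
Finally we describe arrangements of phases. A {\em profile} is a map $u$ from $\cU=(0,1)^d$ to $\cS$ whose level sets have finite perimeter \cite{AFP}. Extend it by a wall symbol $\circ$ outside $\cU$, and order $\cS\cup\{\circ\}$ so that $\circ$ comes first. The jump set $\cJ_u$ then includes the faces of $\cU$. At almost every point it has traces $u^+>u^-$ and a unit normal $n$ pointing towards $u^+$. Area means $(d-1)$-dimensional Hausdorff measure. Put
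\begin{equation}\label{W}
\cW(u)=\int_{\cJ_u}\tau(u^+,u^-,n)\,d\area .
\end{equation}
The surface tension $\tau$ is a bounded Borel function, defined in (\ref{tau}) below from finite-volume partition functions.

\section{Data compression exponents}\label{results}

Our main result is as follows.

\begin{theorem}\label{main}
Let $d\ge2$ and assume (i)--(iii), with $\lambda$ small and $\beta\ge\beta_0$, where $\lambda$ and $\beta_0$ depend only on $d$, $\Sigma$ and $\Phi$. Let $\sigma\in\cG$ be arbitrary, and put
$$I(x)=\min\Big\{\cW(u):\int_\cU h_{u(y)}\,dy=x\Big\}-\min\cW ,\qquad \min\emptyset=\infty .$$
\begin{itemize}
\item[(a)] For every Borel set $A\subset\R$,
$$-\inf_{\operatorname{int}A}I\le\liminf_{L\to\infty}\frac{\log\cP_L(\xi_L\in A)}{L^{d-1}}
\le\limsup_{L\to\infty}\frac{\log\cP_L(\xi_L\in A)}{L^{d-1}}\le-\inf_{\overline A}I .$$
\item[(b)] $I$ is finite and continuous on $[h_{\min},h_{\max}]$. A closed set disjoint from this interval has probability at most $e^{-c|\Lambda|}$ for large $L$, with $c>0$ depending on the set.
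\item[(c)] If $\sigma$ is stable, there are $c,C>0$ such that on $[h_{\min},h_{\max}]$
$$c\,|x-h_\sigma|^{(d-1)/d}\le I(x)\le C\,|x-h_\sigma|^{(d-1)/d}.$$
\end{itemize}
\end{theorem}

The proof is in Section \ref{proofs}. We first draw some consequences.

Let $\sigma$ be stable. Then $\xi_L\to h_\sigma$ in probability and in mean, which is the theorem of \cite{DS}. Moreover, the eigenvectors with $|\xi_L-h_\sigma|>\delta$ have total weight between
$$\exp\big(-C\delta^{(d-1)/d}L^{d-1}\big)\quad\hbox{and}\quad\exp\big(-c\delta^{(d-1)/d}L^{d-1}\big)$$
for large $L$ if $0<\delta<\max_{q\in\cS}|h_q-h_\sigma|$. If $\delta$ exceeds this maximum, their weight is exponentially small in the volume.

The theorem of \cite{DS} is stated without mention of stability. Its proof uses convergence and clustering in the phase $\sigma$, which Pirogov--Sinai theory provides for stable $\sigma$. For unstable $\sigma$, Theorem \ref{main} shows that $\xi_L$ concentrates on the zeros of $I$. We do not claim that there is always only one zero, although this is so if $h_{\min}=h_{\max}$.

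Now compress the source by an orthogonal projection $\Pi$. For any decomposition $\rho^{\sigma,\Lambda}=\sum_ip_i|\phi_i\rangle\langle\phi_i|$, orthogonal or not, the fidelity used in \cite{DS} is $\sum_ip_i\langle\phi_i|\Pi|\phi_i\rangle=\tr\rho^{\sigma,\Lambda}\Pi$. Let $\mathsf F_L(R)$ be its maximum over projections of rank at most $2^{R|\Lambda|}$.

\begin{theorem}\label{coding}
Under the assumptions of Theorem \ref{main}, for $h_{\min}<R<h_{\max}$,
$$\lim_{L\to\infty}\frac{-\log(1-\mathsf F_L(R))}{L^{d-1}}=\min_{x\ge R}I(x),\qquad
\lim_{L\to\infty}\frac{-\log\mathsf F_L(R)}{L^{d-1}}=\min_{x\le R}I(x).$$
If $R>h_{\max}$ then $1-\mathsf F_L(R)$ is exponentially small in $|\Lambda|$. If $R<h_{\min}$ then $\mathsf F_L(R)$ is.
\end{theorem}

\begin{proof}
$\mathsf F_L(R)$ is the sum of the $\lfloor2^{R|\Lambda|}\rfloor$ largest eigenvalues. At most $2^{R|\Lambda|}$ eigenvalues have $\xi_L\le R$, and each eigenvalue with $\xi_L>R+\delta$ is below $2^{-(R+\delta)|\Lambda|}$. Hence
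$$\cP_L(\xi_L\le R)\le\mathsf F_L(R)\le\cP_L(\xi_L\le R+\delta)+2^{-\delta|\Lambda|}.$$
Apply (a) and (b). For the two limits, let $\delta\downarrow0$ and use the continuity of $I$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}

The variable $\xi_L$ is an affine function of the energy, so the main task is the following lemma. Write $\bar e(u)=\int_\cU e_{u(y)}\,dy$.

\begin{lemma}\label{laplace}
Let $\phi:\R\to\R$ be bounded and Lipschitz, and put
$$g_L(E)=\exp\big(-\beta(E-fL^d)-L^{d-1}\phi(E/L^d)\big).$$
Then
$$\lim_{L\to\infty}L^{1-d}\log\tr g_L(H^\sigma_\Lambda)=-\inf_u\big[\cW(u)+\phi(\bar e(u))\big].$$
\end{lemma}

For large $L$ the function $g_L$ is positive and decreasing. By the min-max principle, the trace of such a function can only decrease when the operator is increased or compressed to a subspace. We use this, and the Gibbs variational principle, without further comment.

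Constants $C_0$ depend only on $d$, $\Sigma$ and $\Phi$. Constants $c,C$ may also depend on $\beta$ and $Q$. All may change from line to line.

\subsection{Contours, entropy and restricted systems}

We need one topological fact, for $\Z^d$ and for $\Z^d\times\Z_M$ with $M\ge4$ and the analogous adjacency.

\smallskip\noindent
(T) {\em If a finite set $A$ and its complement are connected, then the points of $A$ adjacent to $A^c$ form a connected set. So do the points of $A^c$ adjacent to $A$.}

\smallskip\noindent
Indeed, by \cite[Lemma 1]{Ti}, when a minimal edge cut is split in two, every generating family of cycles has a member meeting both parts. Here the triangles generate, together with one loop around $\Z_M$ placed far from $A$.

A {\em contour} $\gamma$ is a finite component of the set of incorrect sites, together with the spins on $\gamma^+$. Its {\em hull} $\hat\gamma$ is the complement of the infinite component of $\gamma^c$. The following standard facts follow from (T). In each component of $\gamma^c$, the sites adjacent to $\gamma$ have a common label. Filling each component with its label and using (ii) gives $\sum_{x\in\gamma}\Phi_x\ge J|\gamma|$. The hulls of two contours of a configuration are nested or non-adjacent. In a finite perturbation of $q$, the label of a correct site is determined by the innermost contour surrounding it, and is $q$ if there is none.

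We identify a family of contours with its union. We write $N_X$ for the number of incorrect sites in $X$.

For a state $\rho$ on a finite set $V$ put
$$\cE_V(\rho)=\sum_{x\in V^-}\rho(\Theta_x)-\beta^{-1}S(\rho)-f|V| .$$

\begin{lemma}\label{entropy}
(a) If $p\in\cG$ and $\rho(\omega_x\ne p)\le\delta$ for all $x\in V$, then $\cE_V(\rho)\ge-C_0(\delta+\lambda)|\partial V|$.

\noindent(b) If $q$ is stable, with equilibrium state $\nu$, then $\cE_V(\nu)\le C_0(\eps_1+\lambda)|\partial V|$.

\noindent(c) Suppose that $\cE_\Lambda(\rho_L)=o(L^d)$ along a sequence of $L$. Let $A_L\subset\Lambda$ satisfy $|A_L|\ge cL^d$ and $|\partial A_L|=o(L^d)$. If the expected fraction of sites of $A_L$ with $\omega_x\ne q$ is at most $\eps_1$, then $q\in\cG$ is stable.
\end{lemma}

\begin{proof}
(a) We use a random covering of the ``dead leaves'' type. Order the translates of $V$ in a large torus uniformly at random, and assign each site to the first translate containing it. On each piece put the marginal of the corresponding translate of $\rho$, and take the tensor product.

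A given point of a given translate is assigned to it with probability $1/|V|$. Order $V$. By strong subadditivity, the entropy of a subset $T$ is at least the sum over $y\in T$ of the entropy of $y$ conditioned on all earlier sites of $V$. So the expected entropy per site is at least $S(\rho)/|V|$.

The first translate meeting $U(x)$ is uniform among $|V^+|$ possibilities, and $|V^-|$ of these contain $U(x)$. In all cases the expectation of $\Theta_x$ is at most $C_0(\delta+\lambda)$ in modulus. So the expected energy per site differs from $|V|^{-1}\sum_{V^-}\rho(\Theta_y)$ by at most $C_0(\delta+\lambda)|\partial V|/|V|$. As the torus grows, the free energy per site is at least $f-o(1)$. This gives (a).

(b) By strong subadditivity, the entropy of $\nu$ in $V$ is at least $|V|$ times its mean entropy. Also $|\nu(\Theta_0)|\le C_0(\eps_1+\lambda)$.

(c) Average the translates of $\rho_L$ over $\Lambda$, over $A_L$ and over $\Lambda\setminus A_L$, and pass to a subsequence. The first limit is an equilibrium state, by subadditivity and concavity of entropy. It is a convex combination of translation-invariant states in which the second limit has positive weight. The equilibrium states form a face \cite{BR}, so the second limit is one of them.
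\end{proof}

A {\em system} is a triple $(V,\eta,r)$. Here $V$ is finite, $\eta\in\cG^{\Z^d}$, and $r$ maps $\Z^d$ to $\{100,101,\dots,\infty\}$. We require the sites of $G=\{r<\infty\}$ to be correct for $\eta$, with stable labels. A site $y$ {\em deviates} if $\omega\ne\eta$ somewhere on $U(y)$. Let $\Omega$ be the set of $\omega$ which equal $\eta$ off $V$ and satisfy
\begin{equation}\label{constraint}
\diam A\le\max_Ar\quad\hbox{for every connected set $A$ of deviating sites.}
\end{equation}
For non-empty $\Omega'\subset\Omega$ let $H(\Omega')$ be the compression of $\sum_{x\in V^+}\Theta_x$ to the span of $\Omega'$. Put
$$Z_b(\Omega')=\tr e^{-bH(\Omega')},\qquad F(\Omega')=-\log Z_\beta(\Omega')-\beta f|V| ,$$
and $F=F(\Omega)$. For the {\em pure} system $(V,q,\infty)$ we write $F_q(V)$.

To {\em freeze} a site is to remove it from $V$. Resetting a spin to its value in $\eta$ preserves (\ref{constraint}). So freezing one site changes $\log Z_b$ by at most $C$, for $|b-\beta|\le1$. If $V$ is the union of two sets at distance at least $4$, then $F$ is the sum of their contributions.

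A system is {\em $(q,\ell)$-tame at $x$} if $\eta=q$ and $r=\ell<\infty$ on $B(x,20\ell)$. A pure system with $q\in\cS$ can be regarded as tame for every large $\ell$, since (\ref{constraint}) is then void. Call a contour {\em small} if its diameter is at most $\ell$, and {\em large} otherwise.

In a tame system, each component of deviating sites which meets $B(x,18\ell)$ has diameter at most $\ell$. Keeping only these components gives a finite perturbation of $q$. Hence, in $B(x,15\ell)$, every incorrect site lies on a small contour. The label of a correct site there is determined by the innermost small contour surrounding it, and is $q$ if there is none.

\subsection{A Peierls estimate with arbitrary surroundings}\label{peierls}

Expand $Z_b$ in its Dyson series in the operators $Q_z$. A term is a periodic {\em history} $\omega(t)\in\Omega$, $0\le t\le b$, with a {\em mark} $(z,t)$ wherever $Q_z$ acts. Its weight is $\exp(-\int\sum_y\Phi_y(\omega(t))\,dt)$ times the product of the matrix elements of $-Q_z$ at the marks. Dividing by $Z_b$ gives a finite complex measure $\mathbf P$ of total mass one.

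Cut the time circle into $M=\lfloor\beta/t_*\rfloor$ slots of length $t_0=b/M$. A {\em cell} $(y,k)\in\Z^d\times\Z_M$ is {\em quiet} if $y$ is correct at the start of slot $k$ and no mark occurs within distance $2$ of $y$ during that slot. Otherwise it is {\em restless}. A quiet cell has a label, and adjacent quiet cells have the same label.

The constants are chosen in this order: $\eps_1$ small, $\eps$ much smaller, $t_*$ large, $\lambda$ small, and $\beta_0\ge4t_*$ large.

\begin{lemma}\label{peierlslemma}
Let a system be $(q,\ell)$-tame at $x$, let $|b-\beta|\le1/\ell$, and put $W=B(x,10\ell)$. The one term $Q_x$ may be replaced by any self-adjoint operator on $U(x)$ of norm at most $2\lambda$. For disjoint $T,T'\subset W\times\Z_M$ and for $A\subset W$,
\begin{align}
|\mathbf P(T\hbox{ is restless, }T'\hbox{ is quiet})|&\le\eps^{|T|}C_1^{|T'|},\label{st}\\
\rho(\hbox{all sites of $A$ are incorrect})&\le\eps^{|A|}.\label{single}
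\end{align}
Here $\rho$ is the Gibbs state of the system at $b$, and $C_1$ depends only on $d$.
\end{lemma}

\begin{proof}
For a family $\Gamma$ of contours let $\Omega_\Gamma$ be the set of $\omega\in\Omega$ in which they all occur. Call $\Gamma$ admissible if $\Omega_\Gamma\ne\emptyset$ and each member meets $W$ or lies in the hull of a member meeting $W$. Choose an admissible $\Gamma^*$ which maximises
$$Z_b(\Omega_\Gamma)\,e^{bJ|\Gamma|/2}.$$
Let $K$ be the union of its hulls, and put $W^*=(W\cup K)\setminus\Gamma^*$. Write $H$, $Z$ and $\rho$ for the Hamiltonian, partition function and Gibbs state of $\Omega_{\Gamma^*}$. We first prove (\ref{st}) and (\ref{single}) for $\Omega_{\Gamma^*}$, with $W^*$ in place of $W$. We then show that $\Gamma^*=\emptyset$.

\smallskip\noindent
{\em Step 1.} We claim that for $X\subset W^*$
\begin{equation}\label{bonus}
\tr e^{-b(H-JN_X/4)}\le e^{bJ|X|/8}Z .
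\end{equation}
Divide $\Omega_{\Gamma^*}$ into classes according to the family $\Gamma$ of contours meeting $X$. Each $\Gamma^*\cup\Gamma$ is admissible, and $N_X\le|\Gamma|$ on the class $\Gamma$.

The operator $Q_z$ connects two different classes only if $\dist(z,X\cup\Gamma)\le3$ for both. So its part between different classes is at least $-4\lambda$ times the projection on the classes with this property. Therefore
$$H-JN_X/4\ \ge\ \bigoplus_\Gamma\Big[H(\hbox{class }\Gamma)-J|\Gamma|/4-C_0\lambda(|X|+|\Gamma|)\Big].$$
By maximality, the class $\Gamma$ has partition function at most $e^{-bJ|\Gamma|/2}Z$. The trace in (\ref{bonus}) is thus at most
$$Ze^{C_0b\lambda|X|}\sum_\Gamma e^{-bJ|\Gamma|/8}\le Ze^{C_0b\lambda|X|}2^{|X|},$$
since at most $C_0^j$ contours of size $j$ contain a given site. This proves (\ref{bonus}).

\smallskip\noindent
{\em Step 2.} The event in (\ref{st}) is an intersection of events for the separate slots. Its measure is therefore $Z^{-1}\tr(A_1\cdots A_M)$, with one operator for each slot. We bound the Schatten norms $\|A_k\|_M$.

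Let $T_k,T_k'$ be the slices of $T,T'$, and let $Y_0$ be the $2$-neighbourhood of $T_k\cup T'_k$. Split $A_k$ according to the set $Y\subset Y_0$ of marked sites. Let $X$ be the set of sites of $T_k$ farther than $2$ from $Y$. Let $H(\zeta)$ be $H$ with $Q_z$ multiplied by $\zeta_z\in\mathbf C$ for $z\in Y$, and by $0$ for $z\in Y_0\setminus Y$.

The contribution of $Y$ is either zero, or the sum of those Taylor coefficients of $\Pi e^{-t_0H(\zeta)}$ in which every $\zeta_z$ occurs. Here $\Pi$ is a diagonal projection on whose range $N_X=|X|$. Since $N_X$ commutes with $H(\zeta)$,
$$\Pi e^{-t_0H(\zeta)}=e^{-t_0J|X|/4}\,\Pi\, e^{-t_0(H(\zeta)-JN_X/4)} .$$

For self-adjoint $A$ and arbitrary $B$, the Dyson series and H\"older's inequality give $\|e^{-A-B}\|_M\le e^{\|B\|}\|e^{-A}\|_M$. If all $|\zeta_z|\le1/(t_0\lambda)$, then $t_0\|H(\zeta)-H\|\le4|Y_0|$. So, by (\ref{bonus}),
$$\|\Pi e^{-t_0H(\zeta)}\|_M\le e^{4|Y_0|}e^{-t_0J|X|/8}Z^{1/M}.$$
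By Cauchy's estimate, the contribution of $Y$ is at most $(2t_0\lambda)^{|Y|}$ times this bound. Now $|T_k|\le|X|+5^d|Y|$. Summing over $Y$, we get with $C_1=(2e^4)^{5^d}$
$$\|A_k\|_M\le C_1^{|T_k|+|T_k'|}\max\big\{e^{-t_0J/8},(2t_0\lambda)^{5^{-d}}\big\}^{|T_k|}Z^{1/M}
\le\eps^{|T_k|}C_1^{|T'_k|}Z^{1/M}.$$
H\"older's inequality gives (\ref{st}). For (\ref{single}), take $T=A\times\{1\}$ and include in $\Pi$ the requirement that $A$ be incorrect at time $0$.

\smallskip\noindent
{\em Step 3.} Let $y\in K^+\setminus\Gamma^*$. We claim that, with $\rho$-probability at least $1-C_0\eps$, no small contour $\gamma'\notin\Gamma^*$ has $y$ in its hull.

Let $\gamma\in\Gamma^*$ be outermost with $y\in\hat\gamma^+$. The hulls of $\gamma$ and $\gamma'$ are nested. If $\gamma'\subset\hat\gamma$, then $\gamma'\subset W^*$, and (\ref{single}) with the usual Peierls sum applies.

If $\hat\gamma\subset\hat\gamma'$, take $y_0\in\gamma\cap W$. Choose $v\in\{\pm1\}^d$ pointing from $y_0$ towards $x$ in each coordinate. Then $B(y_0+jv,j)\subset W$ for $j\le\ell$. The contour $\gamma'$ meets both half-lines from $y_0$ in the directions $\pm v$. So for some $1\le j\le\ell$ it contains a self-avoiding path of $j+1$ sites starting at $y_0+jv$, and this path lies in $W^*$. The probability is at most $\sum_j3^{dj}\eps^{j+1}$. The claim follows.

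Consequently there is a label $q(y)$, determined by $\Gamma^*$, such that $y$ is correct with label $q(y)$ with probability at least $1-C_0\eps$. Adjacent sites have equal $q(y)$. Also $q(y)=q$ if $y\notin K$ or if $y$ is frozen. For $p\ne q$ let $V_p=\{y:q(y)=p\}$, and let $V'$ be the union of these sets. Then $V'\subset V\cap K$ and $V_p^+\setminus V_p\subset\Gamma^*$.

\smallskip\noindent
{\em Step 4.} Let $\nu$ be the equilibrium state that makes $q$ stable. Let $\rho'$ be the product of $\nu$ on $V'$, the configuration $q$ on $\Gamma^*$, and the marginal of $\rho$ elsewhere.

A site outside $V'\cup\Gamma^*$ which is adjacent to this set is adjacent to $\Gamma^*$ and not to $V'$. It is correct with label $q$ in both states. Thus, in $\rho'$, a connected deviating set either lies in one hull or is unaffected by the change. So $\rho'$ is supported in $\Omega$. Also, only the terms $\Theta_y$ with $y\in V'\cup\Gamma^*$ change their expectations.

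The terms on $\Gamma^*$ add up to at least $(J-2\lambda)|\Gamma^*|$ in $\rho$, and to at most $C_0(\eps_1+\lambda)|\Gamma^*|$ in $\rho'$. Bound $S(\rho)$ by the sum of the entropies of $\Gamma^*$, of the sets $V_p$, and of the rest. Apply Lemma \ref{entropy}(a) to each $V_p$, and Lemma \ref{entropy}(b) to $V'$. Since $|V'|\le\ell|\Gamma^*|$, replacing $\beta$ by $b$ in these bounds costs at most $C_0|\Gamma^*|/\beta$. We obtain
\begin{align*}
-\frac1b\log Z_b(\Omega)&\le-\frac1b\log Z-\big[J-C_0(\eps_1+\lambda+1/\beta)\big]|\Gamma^*|\\
&\le-\frac1b\log Z-\frac{3J}4|\Gamma^*| .
\end{align*}
The empty family is admissible, so maximality forces $\Gamma^*=\emptyset$.
\end{proof}

The same argument shows that $\cS\ne\emptyset$. Steps 1--3 do not use stability. Apply them to $(\Lambda,\sigma,\infty)$ with $b=\beta$ and $W\supset\Lambda^+$. Now every $y\in\Lambda\setminus\Gamma^*$ has a label $q(y)$. Maximality, Lemma \ref{entropy}(a) on all the level sets of $q(\cdot)$, and the bound $f\le\lambda$ give
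$$\tfrac34\beta J|\Gamma^*|-CL^{d-1}\le F(\Omega_{\Gamma^*})\le\tfrac12\beta J|\Gamma^*|+CL^{d-1}.$$
So $|\Gamma^*|$ and $F(\Omega_{\Gamma^*})$ are $O(L^{d-1})$. Lemma \ref{entropy}(c) then applies to the largest level set.

\subsection{Screening}

\begin{lemma}\label{screen}
Let $(V,\eta,r)$ be $(q,\ell)$-tame at $x\in V$, let $|b-\beta|\le1/\ell$, and let $w\le\ell/3$. Consider the change of $\log Z_b$ on freezing $x$, and the Gibbs expectation of $\Theta_x$ at $b$. Each differs by at most $Ce^{-cw}$ from the same quantity in the pure system $(V\cap B(x,w),q,\infty)$.
\end{lemma}

\begin{proof}
We may assume that $w$ is large. Number the two systems $1$ and $2$; both are $(q,\ell)$-tame at $x$. A prime will indicate one of two modifications: freezing $x$, or replacing $Q_x$ by $Q_x+s\Theta_x$ with $\|s\Theta_x\|\le\lambda$. When freezing we retain all terms $\Theta_y$. This adds the same constant to both Hamiltonians and does not affect Lemma \ref{peierlslemma}. We shall prove
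\begin{equation}\label{exchange}
Z_{1'}Z_2=(1+O(e^{-cw}))\,Z_1Z_{2'} .
\end{equation}
This is the first assertion. The second follows by a difference quotient in $s$, because $\log Z_b$ has a bounded second derivative in $s$.

Take a pair of histories, with the product measure for $(1',2)$ or for $(1,2')$. Let $D$ be the set of cells over $W$ which are restless in at least one of them. Let $E$ be the event that every component $T$ of $D$ satisfies
\begin{equation}\label{good}
|T|<\big(w+\dist(x,T)\big)/100 ,
\end{equation}
where the distance is spatial.

By (\ref{st}), the event that given sets $T_1,\dots,T_j$ are components of $D$ has measure at most $(C_0\eps)^{\sum|T_i|}$ in modulus. To see this, specify which of their cells are restless in the first history, and note that the neighbouring cells over $W$ must be quiet in both. Inclusion--exclusion gives
\begin{equation}\label{PE}
|\mathbf P(E)-1|\le\exp\Big(\sum_T(C_0\eps)^{|T|}\Big)-1\le Ce^{-cw},
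\end{equation}
where the sum is over connected $T$ violating (\ref{good}).

Call a cell {\em active} unless it is quiet with label $q$ in both histories. Let $A$ be the union of the active components meeting $\{x\}\times\Z_M$. We claim that, on $E$, the set $A$ lies over $B(x,w/99)$.

Let $O$ be the infinite component of $D^c$. By (T), each component of $O^c$ has its inner boundary in one component of $D$. So it has spatial diameter below $\ell/9$. Its outer boundary is connected and lies in $O$. By rerouting along outer boundaries, any two cells of $O$ over $B(x,5\ell)$ can be joined through cells of $O$ over $W$. In each history these cells therefore share a label.

The same rerouting inside one time slice gives a spatial path of such cells with diameter above $\ell$. By (\ref{constraint}), the label is $q$. Thus each component of $A$ lies in a component of $O^c$ meeting $\{x\}\times\Z_M$. The associated component $T$ of $D$ has $\dist(x,T)\le|T|$. So $|T|<w/99$ by (\ref{good}), which proves the claim.

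Now exchange the spins and marks of the two histories in the cells of $A$. A spin different from $q$ at $y$ makes all cells over $U(y)$ in that slot active. A mark makes all cells within distance $2$ in its slot active. Hence the result is again a pair of histories. For $(y,k)\in A$ the histories on $U(y)$ during slot $k$ are exchanged, and for $(y,k)\notin A$ they are unchanged. The product of the weights is preserved, and so are $D$ and $A$.

At any time, a connected deviating set either lies in the slice of $A$, and then has diameter below $\ell$, or is unchanged. So (\ref{constraint}) is preserved. The two systems have the same frozen sites in $B(x,w)$, and the modification at $x$ moves from one history to the other.

We have thus a weight-preserving bijection between the event $E$ for $(1',2)$ and the event $E$ for $(1,2')$. With (\ref{PE}) this proves (\ref{exchange}).
\end{proof}

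Applied to pure systems, Lemma \ref{screen} shows that the limit $e_q$ exists. This completes the proof of Proposition \ref{prop}.

\subsection{The surface tension}

We first subtract the free energy of frozen walls inside pure phases. Using the lexicographic order, put for $q\in\cS$
$$p_q(y,V)=F_q(V\cap\{\cdot\le y\})-F_q(V\cap\{\cdot<y\}),$$
so that $F_q(V)=\sum_yp_q(y,V)$. Lemma \ref{screen} gives the first of the bounds
\begin{equation}\label{p}
\begin{split}
|p_q(y,V)-p_q(y,V')|&\le Ce^{-c\dist(y,V\triangle V')},\\
|p_q(y,V)|&\le Ce^{-c\dist(y,V^c)} .
\end{split}
\end{equation}
The second follows from the first: $p_q(0,V)$ has a limit as $V\nearrow\Z^d$, and this limit is $0$ by (\ref{free}). For a system define
$$\tF=F-\sum_{y\in V\cap G}p_{\eta_y}(y,V).$$

\begin{lemma}\label{tilde}
(a) $\tF$ is additive over parts of $V$ at distance at least $4$. Freezing a site changes it by at most $C$.

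\noindent(b) Freezing a site at which the system is $(q,\ell)$-tame changes $\tF$ by at most $Ce^{-c\ell}$.

\noindent(c) If $\eta=q\in\cS$ on $V^{++}$, then
$$|\tF|\le C\sum_{y\in V^+}e^{-cr(y)}+C\sum_{y\in V\setminus G}e^{-c\dist(y,V^c)} .$$
\end{lemma}

\begin{proof}
Part (a) follows from the same properties of $F$ and from (\ref{p}).

(b) By Lemma \ref{screen}, freezing $x$ changes $F$ by
$$F_q(V\setminus\{x\})-F_q(V)+O(e^{-c\ell}).$$
By (\ref{p}), the subtracted sum changes by the same amount, up to $O(e^{-c\ell})$.

(c) By (\ref{p}) it suffices to show that $0\le F-F_q(V)\le C\sum_{V^+}e^{-cr(y)}$. The lower bound holds by compression.

Let $\rho$ be the Gibbs state of the pure system. Flag $y$ if it belongs to a connected deviating set of diameter above $r(y)$. Then $y$ lies in the hull of a contour of diameter above $r(y)$. By (\ref{single}), this has probability $\mu_y\le Ce^{-cr(y)}$.

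Measure all the flags, one after another. The flag at $y$ depends only on the spins in $B(y,r(y)+2)$. Measuring it changes the averaged state by at most $2\sqrt{\mu_y}$ in trace norm, and hence the mean energy by at most $Cr(y)^d\sqrt{\mu_y}$. The mean entropy of the conditional states is at least $S(\rho)$ minus the sum of the binary entropies of the $\mu_y$.

In each conditional state, reset the spins in $U(y)$ to $q$ for every flagged $y$. This changes energy and entropy by at most $C$ per flag, and the resulting state obeys (\ref{constraint}). Use these states in the variational principle for $F$, and average.
\end{proof}

Put $m=30d$. A {\em slab} of type $(q,q',n)$, with $q>q'$, is the following system. Choose a centre in $\R^d$ and orthonormal coordinates $(y',y_n)$ about it, with last axis $n$. Choose $a>0$, an integer $k\ge100$, and heights $t_\pm\ge2mk$. Set
$$V=\{y\in\Z^d:\ |y'|_\infty<a/2,\ -t_-<y_n<t_+\}.$$
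Let $\eta=q$ for $y_n>0$ and $\eta=q'$ for $y_n\le0$. Let $r=k$ where $\pm y_n\ge t_\pm-mk$, and $r=\infty$ in between.

If $q'=\circ$, then $n$ is parallel to a lattice axis. In this case the sites with $y_n\le0$ are frozen, with $\eta=\sigma$ and $r=\infty$.

We speak of a {\em $\delta$-slab} if $k\ge1/\delta$ and $t_\pm\le\delta a$, where $0<\delta<1/100$. Define
\begin{equation}\label{tau}
\tau_\delta(q,q',n)=\inf_{\delta\text{-slabs}}\frac{\tF}{a^{d-1}},\qquad \tau=\lim_{\delta\downarrow0}\tau_\delta .
\end{equation}
The limit is monotone. Freezing the sites with $|y_n|\le5\sqrt d$ and using Lemma \ref{tilde}(a),(c) shows that $|\tF|\le Ca^{d-1}$. Hence $|\tau_\delta|\le C$.

The value of $\tF$ depends on finite lattice data. There are countably many such data, and each is realised on a semialgebraic set of parameters. So $\tau_\delta$ and $\tau$ are Borel functions of $n$.

\subsection{The free energy of a profile}

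The first lemma is a standard approximation. Constants $C_u$ may depend on the profile $u$, but not on $\delta$ or $L$.

\begin{lemma}\label{geometry}
Given a profile $u$ and $\delta$, there are a profile $v$ with polyhedral level sets and finitely many disjoint closed cubes $\Delta_i$, of sides $s_i$, with the following properties.
\begin{itemize}
\item In $\Delta_i$ the profile $v$ has a single flat interface, of type $(q_i,q_i',n_i)$, through the centre and parallel to a face. Either $\Delta_i\subset\cU$, or this interface lies in a face of $\cU$ and $\Delta_i$ meets no other face.
\item $|\{u\ne v\}|\le\delta$ and $|\{u\ne v\}\cap\Delta_i|\le\delta^2s_i^d$.
\item $\area(\cJ_v\setminus\bigcup_i\operatorname{int}\Delta_i)\le\delta$ and $\sum_is_i^{d-1}\le C_u$.
\item $\sum_i\tau_\delta(q_i,q_i',n_i)s_i^{d-1}$ is within $\delta$ of $\int_{\cJ_u}\tau_\delta\,d\area$.
\end{itemize}
\end{lemma}

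\begin{proof}
Fix $\delta'\ll\delta^2$. At almost every point of $\cJ_u$ consider the cubes centred there with one axis along the normal. By the structure theory of sets of finite perimeter \cite{AFP}, three things hold in all such cubes of small side $s$. The profile $u$ differs from its flat blow-up on volume at most $\delta'^2s^d$. The area of $\cJ_u$ is within $\delta's^{d-1}$ of $s^{d-1}$. The integral of $\tau_\delta$ is within $\delta's^{d-1}$ of $s^{d-1}$ times its value at the centre. By the Morse covering theorem \cite{FoL}, finitely many disjoint such cubes cover $\cJ_u$ up to area $\delta'$.

By Fubini's theorem, each contains a concentric cube, of ratio between $1-2\delta'$ and $1-\delta'$, on whose boundary $u$ differs from the blow-up on area at most $C\delta's^{d-1}$. Replace $u$ by the blow-up inside this cube. The resulting profile $u'$ has jump area at most $C_u\delta'$ outside the cubes of ratio $1-4\delta'$.

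For an integer $j$ and $\zeta\in(0,1)^d$, let $v'$ equal $u'((i+\zeta)/j)$ on $(i+[0,1)^d)/j$, for $i\in\Z^d$. For a coordinate vector $e$, the set of $y\in A$ with $u'(y)\ne u'(y+e/j)$ has volume at most $1/j$ times the area of $\cJ_{u'}$ within distance $1/j$ of $A$. Average over $\zeta$. For large $j$ we find a $v'$ which differs from $u'$ on volume at most $\delta'$, and has jump area at most $C_u\delta'$ outside the open cubes of ratio $1-3\delta'$.

Let $\Delta_i$ be the closures of these last cubes, and restore the blow-up on them. This adds jump area $O(1/j)$ and gives $v$.
\end{proof}

From now on $\ell=\lfloor L^{2/(2d-1)}\rfloor$, so that
\begin{equation}\label{scale}
L^{1/d}\ll\ell\ll L^{1/(d-1)} .
\end{equation}
Partition $\Z^d$ into cubes of side $4\ell$. Those in $\Lambda$ at distance at least $3\ell$ from $\Lambda^c$ are called {\em blocks}. A {\em block system} has $V=\Lambda$, $\eta=\sigma$ off $\Lambda$, a union of blocks as its set $G$, and $r=\ell$ on $G$.

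Identify a site $x$ with the cube $(x-[0,1]^d)/L$, or with its centre when evaluating a polyhedral profile. A sequence of block systems {\em converges to $u$} if the part of $\cU$ which is outside $G$, or on which $\eta\ne u$, has volume tending to $0$.

\begin{lemma}\label{gamma}
(a) If block systems converge to $u$ along a sequence of $L$, then $\liminf F/L^{d-1}\ge\cW(u)$.

\noindent(b) For every profile $u$ there are block systems, defined for all large $L$ and converging to $u$, with $F/L^{d-1}\to\cW(u)$.
\end{lemma}

\begin{proof}
Fix $\delta$ and apply Lemma \ref{geometry}. Associate with a slab its
\begin{align*}
\hbox{plates:}&\quad |y'|_\infty<a/2,\quad 0\le\pm y_n-t_\pm\le4\sqrt d,\\
\hbox{collars:}&\quad |y'|_\infty\le a/2+mk,\quad |{\pm y_n}-t_\pm|\le mk,\\
\hbox{envelope:}&\quad |y'|_\infty\le a/2+2mk,\quad -t_--2mk\le y_n\le t_++2mk .
\end{align*}
A wall slab has only the upper plate and collar.

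\smallskip\noindent
{\em A decomposition.} Suppose that $\delta$-slabs of type $(q_i,q_i',n_i)$ are placed in each $\Delta_i$, with disjoint envelopes inside $\Delta_i$. Suppose that their middle planes are within $\sqrt d$ lattice units of the interface, and that their bases cover all but a fraction $C\delta$ of it. For wall slabs, the frozen half-space must be the one beyond the face of $\Lambda$.

Define a system on $\Lambda$ as follows. On each envelope $\eta$ is the pattern of the slab. Elsewhere $\eta=v$ in $\Lambda$ and $\eta=\sigma$ outside. On each collar $r=k$. Optionally, $r=\ell$ on some blocks which avoid the envelopes and consist of correct sites. Elsewhere $r=\infty$. We claim that for large $L$
\begin{equation}\label{decomp}
\Big|F-\sum_{\rm slabs}\tF({\rm slab})\Big|\le C_u\delta L^{d-1}.
\end{equation}

A collar has at most $Cka^{d-1}$ sites, all at distance at least $k\ge1/\delta$ from $\Lambda^c$. So, by (\ref{p}), $F$ may be replaced by $\tF$. The system is tame, with parameter $k$, at each site of a plate. By Lemma \ref{tilde}(b) we may freeze all plates.

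Let $Y$ be the set of sites of $\Lambda$, outside the slabs and plates, which are within distance $4$ of a slab, of an incorrect site of $\eta$, or of $\Lambda^c$. These sites are near the lateral faces of slabs or near the uncovered part of $\cJ_v$. So $|Y|\le C_u\delta L^{d-1}$, and by Lemma \ref{tilde}(a) we may freeze $Y$.

What remains consists of the slabs and of sets $E_q$, $q\in\cS$, with $\eta=q$ on $E_q^{++}$. These parts are at mutual distances at least $4$. Apply Lemma \ref{tilde}(c) to $E_q$. The first sum there is at most $C_u\delta L^{d-1}$. For the second, a site of $E_q^c$ nearest to a given $y\in E_q\setminus G$ lies in $Y$ or in a plate, and in the latter case the distance is at least $k$. So that sum is also at most $C_u\delta L^{d-1}$. Additivity gives (\ref{decomp}).

\smallskip\noindent
{\em Proof of (a).} Place one centred slab in each $\Delta_i$, aligned with it, with $k=\ell$, $a=(1-\delta)s_iL$ and $t_\pm\in[\delta a/2,\delta a]$. Call a block in either half of $\Delta_i$ {\em wrong} if it is not in the set $G$ of the given system with the label prescribed by $v$. For large $L$, the wrong blocks have volume at most $2\delta^2(s_iL)^d$. Averaging over $t_\pm$, we can choose the heights so that at most $C\delta(s_iL/\ell)^{d-1}$ wrong blocks meet the collars.

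In the given system, drop the constraint everywhere except on the parts of the collars outside wrong blocks. This can only decrease $F$. The values of $\eta$ on $\Lambda\setminus G^+$ do not affect $F$, so we may now take $\eta$ as in the decomposition.

In each wrong block meeting a collar, choose a grid $Y_1$ of $O(\ell^{d-1})$ sites which contains the outer layer of the block and cuts the rest into non-adjacent pieces of diameter at most $\ell$. Once all the sets $Y_1^+$ are frozen, no site of a grid can deviate. Imposing $r=\ell$ on the whole of the collars then leaves $\Omega$ unchanged. Freeze these sets, impose the constraint, and unfreeze them. This changes $F$ by at most $C_u\delta L^{d-1}$.

Now (\ref{decomp}) applies, and
$$\liminf F/L^{d-1}\ge\int_{\cJ_u}\tau_\delta\,d\area-C_u\delta .$$
Let $\delta\downarrow0$, using bounded convergence.

\smallskip\noindent
{\em Proof of (b).} For each $i$ fix a $\delta$-slab of type $(q_i,q_i',n_i)$ with $\tF\le(\tau_\delta+\delta)a^{d-1}$. It does not depend on $L$. Place lattice translates of it near the points of a square grid of spacing $a+6mk\le(1+3\delta)a$ in the interface of $\Delta_i$. Put $r=\ell$ on all permitted blocks. Since $v$ is polyhedral, these fill all but $o(L^d)$ sites.

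By (\ref{decomp}), $F\le(\cW(u)+C_u\delta)L^{d-1}$ for large $L$. Dropping the constraints on the collars can only decrease $F$, and leaves block systems converging to $v$. A diagonal argument in $\delta$, together with (a), finishes the proof.
\end{proof}

Another diagonal argument, using both parts of the lemma, shows that $\cW$ is lower semicontinuous under convergence in measure.

\begin{lemma}\label{energy}
If block systems converge to $u$, then
$$\log\tr g_L(H(\Omega))=-F-L^{d-1}\big(\phi(\bar e(u))+o(1)\big).$$
\end{lemma}

\begin{proof}
The fraction of blocks outside $G$ tends to $0$, and adjacent blocks of $G$ have the same label. So the system is tame at all but $o(L^d)$ sites. Apply Lemma \ref{screen} with $w$ fixed, let $L\to\infty$, and then let $w\to\infty$. This shows that the mean energy is $(\bar e(u)+o(1))L^d$, uniformly for $|b-\beta|\le1/\ell$. Integrating in $b$,
$$\log(Z_{\beta\pm1/\ell}/Z_\beta)=\mp(\bar e(u)+o(1))L^d/\ell .$$
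By Chernoff's bound, the energy per site differs from $\bar e(u)$ by more than $\delta$ with Gibbs probability at most $2e^{-\delta L^d/(2\ell)}$ for large $L$. The lemma follows, since $L^d/\ell\gg L^{d-1}$ and $\phi$ is bounded and continuous.
\end{proof}

\subsection{Localisation and compactness}

Fix $q_0\in\cS$, taking $q_0=\sigma$ if $\sigma$ is stable. In this subsection the contours of $\omega\in\Sigma^\Lambda$ are defined after extending $\omega$ by $q_0$. For $\Omega'\subset\Sigma^\Lambda$, the symbols $H(\Omega')$ and $F(\Omega')$ still refer to the boundary condition $\sigma$.

Let $\bar\omega$ be obtained by filling each maximal hull of a small contour with its exterior label. The incorrect sites of $\bar\omega$ are those of the large contours of $\omega$. The value $\bar\omega_y$ depends only on the spins in $B(y,\ell+2)$.

For a block $D$, let $\pi$ range over the connected sets of $\ell$ sites which meet $D$. Choose a constant $\theta$ such that there are at most $e^{\theta\ell/4}$ of them. Let $\alpha$ range over the maps from the set of blocks to $\cG\cup\{*\}$. By (\ref{scale}) there are $o(L^{d-1})$ blocks, and so $e^{o(L^{d-1})}$ maps.

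\begin{lemma}\label{ims}
There are sets $\Omega_\alpha\subset\Sigma^\Lambda$ such that
$$\tr g_L(H_\Lambda^\sigma)\le e^{o(L^{d-1})}\max_\alpha\tr g_L(H(\Omega_\alpha)),$$
and such that every $\omega\in\Omega_\alpha$ has the following two properties. If $\alpha_D=q\in\cG$, all sites of $D$ are correct for $\bar\omega$ with label $q$. If $\alpha_D=*$, some $\pi$ meeting $D$ has $N_\pi\ge\ell/4$.
\end{lemma}

\begin{proof}
Put
$$\varphi_D(\omega)=\frac1{\theta\ell}\log\sum_\pi e^{\theta N_\pi(\omega)} .$$
This exceeds $\max_\pi N_\pi/\ell$ by a number in $[0,1/4]$. If $\varphi_D<1$, no large contour meets $D$. Then $D$ is correct for $\bar\omega$, with a single label $q_D(\omega)$.

Let $\vartheta:\R\to[0,\pi/2]$ be Lipschitz, equal to $0$ up to $1/2$ and to $\pi/2$ from $1$ onwards. Define the unit vectors
$$\chi_D(\omega)=\cos\vartheta(\varphi_D)\,|q_D\rangle+\sin\vartheta(\varphi_D)\,|*\rangle,\qquad
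\chi(\omega)=\bigotimes_D\chi_D(\omega)=\sum_\alpha\chi_\alpha(\omega)|\alpha\rangle .$$
The sets $\Omega_\alpha=\{\chi_\alpha\ne0\}$ have the two properties.

Let $\omega'$ differ from $\omega$ only on $U(z)$. If $\varphi_D<1$ for both, their labels $q_D$ agree, because $D$ contains a site farther than $\ell+3$ from $z$. Hence in all cases
$$\|\chi_D(\omega)-\chi_D(\omega')\|\le C|\varphi_D(\omega)-\varphi_D(\omega')|\le Cw_{D,z}/\ell .$$
Here $w_{D,z}\le1$ is the share of $\sum_\pi e^{\theta N_\pi(\omega)}$ that comes from sets $\pi$ meeting $B(z,2)$. It satisfies $\sum_zw_{D,z}\le5^d\ell$. Also
$$0\le1-\langle\chi(\omega),\chi(\omega')\rangle\le\tfrac12\sum_D\|\chi_D(\omega)-\chi_D(\omega')\|^2 .$$

The map $|\omega\rangle\mapsto|\omega\rangle\otimes\chi(\omega)$ is an isometry into $\bigoplus_\alpha\operatorname{span}\Omega_\alpha$. It pulls $\bigoplus_\alpha H(\Omega_\alpha)$ back to the matrix $\langle\omega|H^\sigma_\Lambda|\omega'\rangle\langle\chi(\omega),\chi(\omega')\rangle$. By the bounds above, the difference between this matrix and $H^\sigma_\Lambda$ has absolute row sums at most $C/\ell$ times the number of blocks. So its norm is $o(L^{d-1})$. A shift of the argument by $o(L^{d-1})$ changes $g_L$ by a factor $e^{o(L^{d-1})}$. The min-max principle now gives the lemma.
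\end{proof}

With a non-empty $\Omega_\alpha$ associate the block system in which $G$ is the union of the blocks with $\alpha_D\in\cS$, and $\eta=\alpha_D$ on $D^+$ for these blocks. This is consistent, since adjacent blocks cannot have different labels in $\cG$. For $\omega\in\Omega_\alpha$, a connected deviating subset of $G$ lies in a single hull of a small contour. So $\Omega_\alpha$ is contained in the set $\Omega$ of this system.

Let $\cN(\omega)$ be the largest size of a set $A$ with $N_A\ge|A|/4$, all of whose components meet $\Lambda^+$ and have at least $\ell$ sites. Let $\mu=\rho^{q_0,\Lambda}$. By (\ref{single}), for large $L$,
$$\mu(e^{\cN})\le\sum_A(2e\eps^{1/4})^{|A|}\le2 .$$
Let $\rho'$ be the Gibbs state of some $H(\Omega')$. For a diagonal observable $\Psi$, the relative entropy inequality gives
\begin{equation}\label{relent}
\rho'(\Psi)\le\log\mu(e^\Psi)+F(\Omega')-F_{q_0}(\Lambda)+\beta\|H^{q_0}_\Lambda-H^\sigma_\Lambda\| .
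\end{equation}
The last two terms are $O(L^{d-1})$, and the last one vanishes for stable $\sigma$.

\begin{lemma}\label{compact}
Suppose that $F(\Omega_{\alpha_L})\le CL^{d-1}$ along a sequence of $L$. Then a subsequence of the associated block systems converges to a profile.
\end{lemma}

\begin{proof}
By (\ref{relent}) with $\Psi=\cN$, some $\omega\in\Omega_{\alpha_L}$ has $\cN(\omega)\le CL^{d-1}$. By selecting pairwise non-adjacent blocks, we see that at most $2^d\cN/\ell$ blocks are marked $*$. Their volume is $O(\ell^{d-1}L^{d-1})=o(L^d)$.

The large contours have total size at most $\cN$. So the rescaled configurations $\bar\omega$ have bounded jump area. By compactness in $BV$ \cite{AFP}, a subsequence converges in measure to a $\cG$-valued function $u$ with level sets of finite perimeter.

It remains to show that $q$ is stable if $\{u=q\}$ has positive volume. Let $A_L$ be the union of the blocks labelled $q$. Then $|A_L|\ge cL^d$ and $|\partial A_L|=O(L^d/\ell)$. Put
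$$\Psi=\sum_{\gamma\ {\rm small}}\Psi_\gamma,\qquad\Psi_\gamma=|\hat\gamma\cap A_L|/\ell\le2|\gamma| .$$
Expand $e^\Psi=\prod_\gamma(1+(e^{\Psi_\gamma}-1))$ and use (\ref{single}). This gives
$$\log\mu(e^\Psi)\le\sum_\gamma(e^2\eps)^{|\gamma|}\Psi_\gamma\le C_0\eps|A_L|/\ell .$$

On $\Omega_{\alpha_L}$, at most $\ell\Psi$ spins in $A_L$ differ from $q$. By (\ref{relent}), their expected fraction in the Gibbs state of $H(\Omega_{\alpha_L})$ is at most $C_0\eps+O(\ell/L)\le\eps_1$. Lemma \ref{entropy}(c) applies.
\end{proof}

\subsection{Conclusion}

{\em Proof of Lemma \ref{laplace}.} For the lower bound, compress $H^\sigma_\Lambda$ to the block systems of Lemma \ref{gamma}(b) and use Lemma \ref{energy}.

For the upper bound, take a sequence of $L$ realising the limit superior, and the maximising $\alpha_L$ in Lemma \ref{ims}. By (\ref{free}) and the boundedness of $\phi$, we have $F(\Omega_{\alpha_L})\le CL^{d-1}$. By Lemma \ref{compact} we may assume that the associated block systems converge to a profile $u$. Since $\Omega_{\alpha_L}\subset\Omega$, Lemmas \ref{energy} and \ref{gamma}(a) give
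$$\limsup L^{1-d}\log\tr g_L(H^\sigma_\Lambda)\le-\cW(u)-\phi(\bar e(u)).\eqno\square$$

\medskip\noindent
{\em Proof of Theorem \ref{main}.} We first show that $\cW$ is coercive. Let ${\rm Per}(u)$ be the jump area of $u$ when it is extended by $q_0$ instead of $\circ$. Take the block systems of Lemma \ref{gamma}(b), and choose $\omega\in\Omega$ minimising $\cN$. At tame sites $\bar\omega=\eta$, so $\bar\omega$ converges to $u$. Lower semicontinuity of perimeter and (\ref{relent}) give
\begin{equation}\label{coercive}
c\,{\rm Per}(u)\le\cW(u)+C .
\end{equation}
Lemma \ref{laplace} with $\phi=0$ gives $F_\sigma(\Lambda)/L^{d-1}\to\inf\cW$. So for stable $\sigma$ the same argument yields
\begin{equation}\label{coercive2}
c\,{\rm Per}(u)\le\cW(u)-\inf\cW .
\end{equation}
By (\ref{coercive}) and lower semicontinuity, the sublevel sets of $\cW$ are compact. Hence the minima defining $I$ are attained, and $I$ is lower semicontinuous. It is finite exactly on $[h_{\min},h_{\max}]$.

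\smallskip
(a) Subtract from Lemma \ref{laplace} its case $\phi=0$. This is the Laplace principle, for bounded Lipschitz test functions, for the energy per site $E_j/L^d$ under $\cP_L$. It implies the large deviation principle \cite[Section 1.2]{DE}. By (\ref{free}),
$$\xi_L=\beta(E_j/L^d-f)\log_2e+O(1/L)$$
uniformly in $j$, and (a) follows.

\smallskip
(b) Let $h_{\min}\le x<h_{\max}$, and let $u$ be a minimiser for $I(x)$. At a density point of $\{h_u<h_{\max}\}$, insert a small cube of a phase with entropy $h_{\max}$. This raises $\int h_u$ by a positive amount, which is continuous in the side of the cube and tends to $0$ with it. The change in $\cW$ also tends to $0$, since $\tau$ is bounded. So $I$ is right-continuous at $x$. Left-continuity is proved in the same way.

Next apply Lemma \ref{laplace} with $\phi(e)=se$ on the range of $E_j/L^d$, and compare with (\ref{free}) at $b=\beta+s/L$. The directional derivative of the convex function $-bf(b)$ at $\beta$, in the direction $s$, equals $\max_{q\in\cS}(-se_q)+O(1)$, uniformly in $s$. Letting $s\to\pm\infty$, we find that the right and left derivatives are $-\min_qe_q$ and $-\max_qe_q$. Chernoff's bound, at a fixed $b$ close to $\beta$, gives the estimate $e^{-c|\Lambda|}$.

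\smallskip
(c) By (\ref{coercive2}), the only minimiser of $\cW$ is $u\equiv\sigma$. If $\int h_u=x$, the isoperimetric inequality gives
$$|x-h_\sigma|\le C|\{u\ne\sigma\}|\le C\,{\rm Per}(u)^{d/(d-1)} .$$
With (\ref{coercive2}) this is the lower bound. For the upper bound, let $q$ be a stable phase of extreme entropy on the same side of $h_\sigma$ as $x$. Insert into the constant profile $\sigma$ a cube of phase $q$ with volume $(x-h_\sigma)/(h_q-h_\sigma)$. Since $\tau$ is bounded, this raises $\cW$ by at most $C|x-h_\sigma|^{(d-1)/d}$.\hfill$\square$

\end{document}
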